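# Limit laws of least squares and one-step estimators in analytic regression based on nonidentically distributed observations

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine all limit laws of the least squares estimator in nonlinear regression with a real-analytic regression function. The design is any triangular array that permits consistent estimation, the true parameter may be any point and may drift, and the affine normalization is arbitrary. For normal errors, and for general errors under a leverage condition, the limit laws are exactly the laws of semialgebraic functions of a finite normal vector. Limit laws of smooth $M$-estimators belong to the same class. We also construct a one-step estimator that starts from any consistent estimator, uses a bounded number of weighted sums of the observations, and is equivalent to the least squares estimator in all these regimes.

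## 1. Introduction

**1.1.** Let $X_{n1},\dots,X_{nn}$ be independent observations of the form
$$X_{ni}=b_{ni}f(\theta_n,z_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n. \tag{1}$$
The function $f$ and the design $\{b_{ni},z_{ni}\}$ are known, and $\theta_n\in\Theta\subset\mathbb R^m$ is unknown. We allow the parameter to depend on $n$ in order to obtain statements that are uniform over $\Theta$. Write $X_n$ and $\varepsilon_n$ for the vectors of observations and errors, and put
$$F_n(t)=\big(b_{ni}f(t,z_{ni})\big)_{i\le n},\qquad Q_n(t)=|X_n-F_n(t)|^2 .$$
The least squares estimator $\widehat\theta_n$ is a measurable minimizer of $Q_n$ over $\Theta$.

The theory of one-step estimation for such arrays, as developed by Linke [12], concerns the regular case. There the estimating equation is asymptotically linear, the limit law is normal, and one Newton step from a sufficiently accurate initial estimator attains this law. Regularity depends on the design and on the unknown parameter. It can fail in very simple models, even when the Fisher information tends to infinity (Example 1).

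Two questions then arise. Which limit laws can $\widehat\theta_n$ have if regularity is not assumed? Can one step from an initial estimator still reproduce $\widehat\theta_n$?

We answer both questions for analytic $f$. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is; it need not be continuous. Let $\mathcal S$ be the class of laws of $\psi(\xi)$, where $\xi$ is a standard normal vector of finite dimension and $\psi$ is semialgebraic.

*Our main result is that the limit laws of affinely normalized least squares estimators in analytic models form exactly the class $\mathcal S$.*

**1.2.** We briefly review earlier work. Jennrich [10] and Wu [21] proved asymptotic normality when the normalized information matrix has a nonsingular limit. Wu also found the separation condition that is necessary for consistent estimation. Pázman and Pronzato [16] showed by examples that asymptotically singular designs lead to irregular behavior.

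Most other results on nonnormal limits concern identically distributed observations and a fixed parameter. Sargan [19] and Rotnitzky, Cox, Bottai and Robins [18] treated a rank deficiency of one. Chernoff [2] described limits of likelihood ratios by tangent cones, and Drton [7] developed this description for models that are assumed to be semialgebraic. Watanabe [20] used resolution of singularities to study likelihood ratios and Bayes procedures in analytic models.

The closest work on estimators is that of Radchenko [17]. He obtains limits as successive minimizers of random criteria, assuming that the population criterion has a prescribed expansion into homogeneous terms and that the limiting minimizers are unique. Here neither an expansion nor a rate is assumed. We know of no earlier description of the whole class of limit laws.

Linke [12, Theorem 3] showed that, in the regular case, a Newton step essentially requires an $n^{1/4}$-consistent initial estimator. The same paper constructs initial estimators by inverting the limiting mean of a weighted sum of the observations [12, Theorem 6]; see also [13]. We use this construction for the *final* step, with weights selected by the initial estimator. The discretization of the initial estimator is Le Cam's device [11].

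**1.3.** The paper is organized as follows. The limit laws are described in §2. The one-step estimator is constructed in §3, and $M$-estimators are treated in §4. All proofs are in §5.

The main proof has three parts. First, near $\theta_n$ we replace the model by one with a bounded number of design points, making a small *relative* error in every increment. Second, we show that limits of such models are semialgebraic. Third, we use Brouwer's theorem to show that $\widehat\theta_n$ is *exactly* the estimator of the reduced model at slightly perturbed data. The last step handles arbitrary normalizations. The usual argmin theorem cannot do this, because the limiting criterion may have many minimizers.

## 2. Asymptotic properties of least squares estimators

**2.1.** Put $d_n(t,t')=|F_n(t)-F_n(t')|$. For $B\subset\Theta$ define the set of unit secants
$$\operatorname{Sec}_n(B)=\Big\{\frac{F_n(t)-F_n(t')}{d_n(t,t')}:\ t,t'\in B,\ d_n(t,t')>0\Big\}.$$
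We use three conditions, jointly denoted by $(A)$.

$(\mathbf A_1)$. The set $\Theta$ is compact, connected, semialgebraic and not a single point (for example, a box). The set $Z$ is a compact subset of a Euclidean space, and $f$ is real-analytic in a neighborhood of $\Theta\times Z$. The quantities $\theta_n\in\Theta$, $z_{ni}\in Z$ and $b_{ni}\in\mathbb R$ are nonrandom.

$(\mathbf A_2)$. For large $n$ the map $F_n$ is injective, and for every $\delta>0$
$$\inf\{d_n(t,\theta_n):\ t\in\Theta,\ |t-\theta_n|\ge\delta\}\to\infty . \tag{2}$$

$(\mathbf A_3)$. The errors in each row are independent and centered, with variances between two fixed positive constants. Either they are normal, or their squares are uniformly integrable and
$$\sup\big\{\max_i|u_i|:\ u\in\operatorname{Sec}_n(\Theta)\big\}\to0. \tag{3}$$

By a *normalization* we mean a sequence of maps
$$G_n(t)=A_ng(t)+c_n\in\mathbb R^p,$$
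where $g$ is a fixed vector function analytic near $\Theta$, and the matrices $A_n$ and vectors $c_n$ are nonrandom and otherwise arbitrary. The main example is $G_n(t)=A_n(t-\theta_n)$.

**Theorem 1.** *Let $(A)$ hold and let $G_n(\widehat\theta_n)=O_p(1)$. Then every subsequence has a further subsequence along which*
$$\xi_n:=U_n^\top\varepsilon_n\Longrightarrow\mathcal N(0,\Sigma),\qquad G_n(\widehat\theta_n)=\psi(\xi_n)+o_p(1), \tag{4}$$
$$Q_n(\theta_n)-Q_n(\widehat\theta_n)=|\xi_n|^2-\operatorname{dist}^2(\xi_n,\mathcal M)+o_p(1). \tag{5}$$
*Here $U_n$ are nonrandom $n\times k$ matrices with orthonormal columns, $\Sigma$ is nonsingular, $\psi:\mathbb R^k\to\mathbb R^p$ is semialgebraic, and $\mathcal M\subset\mathbb R^k$ is a closed semialgebraic set of dimension at most $m$. Moreover, $k\le K$, where $K$ depends only on $f,\Theta,Z$.*

*In particular, every limit law of $G_n(\widehat\theta_n)$ belongs to $\mathcal S$.*

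**Theorem 2.** *For every law in $\mathcal S$ on $\mathbb R^p$ there are a polynomial $f$, a cube $\Theta=[-1,1]^m$ and a design with the following properties. Conditions $(A_1)$, $(A_2)$ and (3) hold with $b_{ni}\equiv1$ and $\theta_n\equiv0$. For standard normal errors, the vector of the first $p$ coordinates of $\widehat\theta_n\ln n$ converges in distribution to the given law.*

**Corollary 1.** *In the setting of Theorem 1 with $p=1$, every limit law consists of finitely many atoms and an absolutely continuous part. Its support is a finite union of points and intervals.*

For example, the Cauchy law (that of $\xi_1/\xi_2$) and the uniform law (that of $\xi_1/|\xi|$ in $\mathbb R^3$) occur as limits, while the Poisson law does not.

**Corollary 2.** *Let the conditions of Theorem 1 and condition (3) hold, with unit variances. Consider the joint law of $G_n(\widehat\theta_n)$ and $Q_n(\theta_n)-Q_n(\widehat\theta_n)$. Its Prokhorov distance from the corresponding law for standard normal errors tends to zero.*

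Thus simulation with normal errors at a hypothesized parameter value gives the correct asymptotic law, without any knowledge of which regime is in force.

**Remark 1.** Condition (2) is Wu's condition for arrays. If it fails and the errors are normal, then along a subsequence there are points $t_n$ with $|t_n-\theta_n|\ge\delta$ and $d_n(t_n,\theta_n)$ bounded. No estimator is consistent under both $\theta_n$ and $t_n$.

In a linear model, (3) is Huber's leverage condition [9]. It holds if the smallest number of replications of a design point tends to infinity. It also holds if $b_{ni}\equiv1$, $Z$ is a box, and the empirical law of the $z_{ni}$ converges to a law with support $Z$ (see §5.5). □

**Remark 2.** The factors $b_{ni}$ allow unbounded regressors in many models. For instance, if $x\ge0$ and $\Theta\subset(0,\infty)$, then $\sqrt{1+\theta x}=\sqrt{1+x}\,\sqrt{1-z+\theta z}$ with $z=x/(1+x)\in[0,1]$. The Michaelis–Menten model in [12] is treated in the same way. □

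**2.2.** In both examples below, $\Theta=[-1,1]$, $\theta_n=0$, and the errors are standard normal.

**Example 1.** Let $F_n(t)=ta_n+t^2a_n'$, where $a_n\perp a_n'$, $|a_n|=\lambda_n\to\infty$ and $|a_n'|=\lambda_n^2$. This is a special case of [12, Example 5]. The Fisher information $\lambda_n^2$ tends to infinity, but
$$\lambda_n\widehat\theta_n\Longrightarrow\arg\min_u\big\{(\xi_1-u)^2+(\xi_2-u^2)^2\big\}.$$
The limit is a root of a random cubic. The set $\mathcal M$ is a parabola, so it need not be a cone.

**Example 2.** Infinite differentiability cannot replace analyticity. The function $f(t,z)=z_1t+e^{-1/z_2}\sin^2(\pi t/z_2)$ is $C^\infty$ for $z\in[0,1]^2$. Two suitably weighted observations give $F_n(t)=(u,\,n\sin^2\pi u)$, where $u=nt$. Then $n\widehat\theta_n$ converges in law to the integer nearest to $\xi_1$. This law has infinitely many atoms.

## 3. One-step estimators

**3.1.** Outside the regular case, a Newton step can fail even when the initial estimator has the same rate as $\widehat\theta_n$. Take $X_{ni}=\theta^3+\varepsilon_{ni}$ with $\theta=0$, and put $u=n^{1/6}\theta_n^*$ and $w=n^{1/6}\widehat\theta_n$. On this scale, the result of a scoring step from $\theta_n^*$ differs from $w$ by $(u-w)^2(2u+w)/(3u^2)$. This does not tend to zero when, for example, $\theta_n^*$ is an independent copy of $\widehat\theta_n$.

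**3.2.** Let $\theta_n^*\in\Theta$ be any estimator with $\theta_n^*-\theta_n\to0$ in probability. Let $r_n>0$ tend to zero so slowly that
$$\mathbf P(|\theta_n^*-\theta_n|>r_n)\to0,\qquad \inf_{|t-\theta_n|\ge r_n}d_n(t,\theta_n)\to\infty. \tag{6}$$
Such sequences exist under $(A_2)$.

Partition $\mathbb R^m$ into equal cubes of diameter $r_n$. Let $B_n^*$ be the set of points of $\Theta$ within distance $2r_n$ of the cube containing $\theta_n^*$.

Choose vectors from $\operatorname{Sec}_n(B_n^*)$ one after another, each at distance greater than $1/|\ln r_n|$ from the span of the preceding ones, until no such vector remains. The choices may depend on the data only through the cube. Let the columns of $W_n$ be an orthonormal basis of the resulting span, and define
$$T_n(t)=W_n^\top F_n(t),\qquad \theta_n^{**}=\arg\min_{t\in B_n^*}\big|W_n^\top X_n-T_n(t)\big|. \tag{7}$$

**Theorem 3.** *Let $(A)$ and (6) hold. For large $n$ the matrix $W_n$ has at most $K$ columns. Moreover, $Q_n(\theta_n^{**})-Q_n(\widehat\theta_n)\to0$ in probability, and*
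$$G_n(\theta_n^{**})-G_n(\widehat\theta_n)\stackrel p\to0$$
*for every normalization with $G_n(\widehat\theta_n)=O_p(1)$.*

**Remark 3.** The estimator (7) does not depend on the normalization, and its construction does not use the value of $K$. The step reads the data once, to form at most $K$ weighted sums. As in [12, Theorem 6], a known nonlinear map must then be inverted. We make no claim about the cost of that inversion, and our proof gives no effective bound on $K$. □

## 4. Generalization to $M$-estimators

Now let the $X_{ni}$ be independent in each row, with values in an arbitrary measurable space. Consider the criterion
$$L_n(t)=\sum_{i=1}^n\rho_{ni}\big(f(t,z_{ni}),X_{ni}\big).$$
This form covers likelihood, quasi-likelihood and smooth robust criteria. Let $\rho_i'$ and $\rho_i''$ be the derivatives of $\rho_{ni}(\eta,X_{ni})$ in $\eta$ at $\eta=f(\theta_n,z_{ni})$.

$(\mathbf A_4)$. The functions $\rho_{ni}$ are three times continuously differentiable in $\eta$ on an interval containing $f(\Theta\times Z)$. We have $\mathbf E\rho_i'=0$, and the variables $(\rho_i')^2$ are uniformly integrable. The numbers $\mathbf E(\rho_i')^2$ and $\mathbf E\rho_i''$ are bounded below by a positive constant. The numbers $\mathbf E(\rho_i'')^2$ and $\mathbf E\sup_\eta|\rho_{ni}'''(\eta,X_{ni})|$ are bounded.

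**Theorem 4.** *Let $(A_1)$, $(A_2)$, $(A_4)$ and (3) hold with $b_{ni}\equiv1$. Suppose that $\widetilde\theta_n$ minimizes $L_n$ over $\Theta$, or over its intersection with a ball of fixed radius about $\theta_n$, and that $\widetilde\theta_n-\theta_n\to0$ in probability. Then, for every normalization, each limit law of $G_n(\widetilde\theta_n)$ belongs to $\mathcal S$.*

## 5. Proofs

**5.1.** In this section we reduce the model to a bounded number of design points. For a bounded set $D$ in a Euclidean space put
$$\nu(D)=\min\{(\operatorname{tr}S)^{1/2}:\ S\ge0,\ uu^\top\le S\text{ for all }u\in D\}.$$
This quantity has the following elementary properties.

- It does not change when $D$ is replaced by its symmetric convex hull.
- For a linear map $L$ we have $\nu(LD)\le\|L\|\nu(D)$.
- It is at most $\sqrt k$ for the unit ball of a $k$-dimensional subspace.
- It is subadditive under finite unions and under countable Minkowski sums. For sums, use $(\sum u_j)(\sum u_j)^\top\le(\sum a_j)\sum u_ju_j^\top/a_j$ with $a_j=\nu(D_j)$.

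Also, if a random vector $\zeta$ satisfies $\mathbf E\zeta\zeta^\top\le CI$, then
$$\sum_i\sup_{u\in D}u_i^2\le\nu(D)^2,\qquad \mathbf E\sup_{u\in D}\langle u,\zeta\rangle^2\le C\nu(D)^2. \tag{8}$$

**Lemma 1.** *Let $h(t,z)$ be analytic near a compact set $T\times Z$, where $T\subset\mathbb R^d$. There are constants $K,C$, depending only on $h,T,Z$, with the following property. Take any finite family of $b_i\in\mathbb R$ and $z_i\in Z$, and put $H(t)=(b_ih(t,z_i))_i$. If $B\subset T$ has diameter at most $r$, then*
$$\{H(t)/|H(t)|:\ t\in B,\ H(t)\ne0\}\subset V+D,$$
*where $V$ is a subspace with $\dim V\le K$, and $\nu(D)\le Cr$. In particular, the value of $\nu$ on the left-hand set is bounded by a constant, even for $B=T$.*

*Proof.* We use induction on $d$, for all $h$ and $Z$ at once. For $d=0$ there is at most one vector.

The assertion is preserved under finite unions of sets $T$: split $B$ and add the subspaces. It is also preserved under finite unions of sets $Z$. Indeed, if the coordinates are split into blocks $H^j$, then $H/|H|$ is a combination of the vectors $H^j/|H^j|$ with coefficients in $[0,1]$. By compactness we may therefore work in an arbitrarily small neighborhood of one point, say $(0,z_0)$, and assume that $r$ is small.

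*Step 1.* We first arrange that the germ $h(\cdot,z_0)$ is nonzero. This preparation for Weierstrass' theorem follows an idea of Denef and van den Dries [4].

The case $h\equiv0$ is trivial. Otherwise, by Noetherianity, finitely many Taylor coefficients $a_1(z),\dots,a_s(z)$ of $h(\cdot,z)$ at $0$ generate the ideal of all these coefficients, regarded as germs at $z_0$. Krull's intersection theorem then gives, near $(0,z_0)$,
$$h(t,z)=\sum_j a_j(z)h_j(t,z) \tag{9}$$
with analytic $h_j$. Design points with $a(z_i)=0$ contribute zero coordinates. For the others, absorb $|a(z_i)|$ into $b_i$. This replaces $h$ by $\sum c_jh_j(t,z)$, where the new design variable $(c,z)$ ranges over the closure of the set of points $(a(z)/|a(z)|,z)$.

On that compact set, the selected Taylor coefficients of the new function form the unit vector $c$, by continuity. After localizing again, we may thus assume that $h(\cdot,z_0)\not\equiv0$.

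After a linear change of the variables $t=(t',t_d)$, the Weierstrass preparation theorem gives
$$h(t,z)=E(t,z)\sum_{j=0}^{\ell}c_j(t',z)t_d^j,$$
where $E$ and the $c_j$ are analytic and $E$ does not vanish.

*Step 2.* Suppose first that $E\equiv1$. Then $H(t)$ lies in the span of the vectors $C_j(t')=(b_ic_j(t',z_i))_i\in\mathbb R^n$, where $n$ is the size of the family. Splitting $B$ into at most $2^{\ell+1}$ parts, we may assume that one fixed set of indices $J$ gives a basis $\{C_j(t')\}_{j\in J}$ of this span. Put $q=|J|\ge1$.

The exterior product of this basis is a tensor with coordinates
$$b_{i_1}\cdots b_{i_q}\det\big(c_j(t',z_{i_\alpha})\big)_{j\in J,\ \alpha\le q}.$$
It is a vector of the type considered in the lemma, with design set $Z^q$ and only $d-1$ parameters. By induction, its normalized values have the form $w=v+\rho$, where $v\in V'$, $\dim V'\le K'$, $\rho\in D'$ and $\nu(D')\le Cr$.

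Choose values $w_1,\dots,w_s$, $s\le K'$, whose components $v_j$ form a basis of the span of all the $v$, with at least half of the supremal volume. By Cramer's rule, every $w$ can be written as
$$w=\sum_j\alpha_jw_j+\rho',\qquad|\alpha_j|\le2,$$
where the set of remainders $\rho'$ has $\nu\le(2K'+1)Cr$. Let $S$ be a matrix attaining this value of $\nu$.

Regard the tensors as $n\times n^{q-1}$ matrices. Then $q\,ww^\top$ is the orthogonal projection onto the span of the $C_j(t')$. Hence $H(t)/|H(t)|=wx$ for some $x$ with $|x|^2=q$.

The vector $\sum\alpha_jw_jx$ lies in the sum of the ranges of the $w_j$, a fixed subspace of dimension at most $qK'$. For the remainder we have $(\rho'x)(\rho'x)^\top\le q\rho'\rho'^\top$. The matrix $\rho'\rho'^\top$ is the sum of the outer squares of the columns of $\rho'$. It is therefore bounded by the sum of the corresponding diagonal $n\times n$ blocks of $S$, and this sum has trace $\operatorname{tr}S$. This proves the lemma for $E\equiv1$.

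*Step 3.* For general $E$, fix $t^0\in B$ and absorb $E(t^0,z_i)$ into $b_i$. Then $H(t)=(I+\Delta(t))P(t)$, where $P$ is covered by Step 2 and
$$\Delta(t)=\operatorname{diag}\Big(\frac{E(t,z_i)}{E(t^0,z_i)}-1\Big)=\sum_{\alpha\ne0}(t-t^0)^\alpha\Delta_\alpha .$$
Cauchy's estimates give $\|\Delta_\alpha\|\le C^{|\alpha|}$. By Step 2, the set of vectors $P(t)/|P(t)|$ has bounded $\nu$. Hence the set of vectors $\Delta(t)P(t)/|P(t)|$ has
$$\nu\le C\sum_{\alpha\ne0}(Cr)^{|\alpha|}\le C'r.$$
Since $|H(t)|\ge|P(t)|/2$ for small $r$, the lemma follows. □

**Lemma 2.** *Under $(A_1)$ there are constants $K,C$, depending only on $f,\Theta,Z$, such that $\nu(\operatorname{Sec}_n(\Theta))\le C$ and the following holds. For every $B\subset\Theta$ of diameter at most $r$ there are an $n\times k$ matrix $U$ with orthonormal columns, $k\le K$, points $\zeta_1,\dots,\zeta_k\in Z$ and a matrix $\Gamma$ such that, with $y(t)=\Gamma(f(t,\zeta_j))_{j\le k}$,*
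$$\nu\big((I-UU^\top)\operatorname{Sec}_n(B)\big)\le Cr, \tag{10}$$
$$\big|y(t)-y(t')-U^\top(F_n(t)-F_n(t'))\big|\le Cr\,d_n(t,t'),\qquad t,t'\in B. \tag{11}$$

*Proof.* Apply Lemma 1 to $f(t,z)-f(t',z)$ on $\Theta^2\times Z$, and let the columns of $U$ be an orthonormal basis of $V$. We may take $k\ge1$. This gives the first assertion and (10).

Put $R=I-UU^\top$ and $e_i=\sup\{|(Ru)_i|:u\in\operatorname{Sec}_n(B)\}$. By (8), $|e|\le Cr$. We select rows of $U$ by averaging over minors, as in volume sampling [1].

For a set $J$ of $k$ rows and $i\in J$, let $a_{J,i}$ be the column of the adjugate of $U_J$ corresponding to row $i$. By the Cauchy–Binet formula, $\sum_J\det^2U_J=1$, and the squares of all minors of $U$ of order $k-1$ sum to $k$. Therefore
$$\sum_J\sum_{i\in J}e_i^2|a_{J,i}|^2\le k|e|^2 .$$
So some invertible $U_J$ satisfies $\sum_{i\in J}e_i^2|a_{J,i}|^2\le k|e|^2\det^2U_J$. For $u\in\operatorname{Sec}_n(B)$, the Cauchy–Schwarz inequality now gives
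$$|U_J^{-1}u_J-U^\top u|=|U_J^{-1}(Ru)_J|\le k|e|.$$
It remains to put $y(t)=U_J^{-1}(F_n(t))_J$. □

**5.2.** In this section we study limits of the reduced models. We call a set or a map *definable* if it is globally subanalytic. Definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact semialgebraic sets. They are closed under first-order constructions.

We use the standard properties of definable sets [6]: definable choice, piecewise monotonicity, the dimension formula for fibers, and the inequality $\dim(\overline S\setminus S)<\dim S$. A definable subset of $\mathbb R^k$ is Lebesgue-null exactly when its dimension is less than $k$. We also need three published results.

**(D1)** A definable function of $s>0$ is, for small $s$, a convergent series in integer powers of $s^{1/N}$ for some $N$, with finitely many negative powers [5].

**(D2)** Let $\mu(a,s)$ be definable and, for each $a$, positive for all small $s>0$. Then there is one integer $L$ such that, for each $a$, $\mu(a,s)>s^L$ for all small $s>0$ [6, §5].

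**(D3)** The Hausdorff limit of a sequence of members of a bounded definable family of nonempty compact sets is definable [14]; see also [15].

The next lemma has an analogue in the theory of valued fields, where analytic functions of infinitesimal arguments induce only algebraic structure on the residue field [3]. We do not use that theory. In every dimension write $\iota(v)=v/\sqrt{1+|v|^2}$. This is a 1-Lipschitz semialgebraic homeomorphism onto the open unit ball.

**Lemma 3.** *Let $0\in\Theta$, $0<r_n\to0$ and $B_n=\{t\in\Theta:|t|\le r_n\}$. Suppose that the maps*
$$y_n(t)=\Gamma_n\big(f(t,\zeta_{nj})\big)_{j\le K}+e_n\in\mathbb R^k,\qquad\zeta_{nj}\in Z,$$
*are injective on $B_n$ and that $0\in y_n(B_n)$. Let $\Psi_n(x)$ be the lexicographically first minimizer of $|x-y_n(t)|$ over $B_n$, and let $G_n$ be a normalization.*

*Then there are an open set $\Omega\subset\mathbb R^k$ of full measure, a semialgebraic map $\varphi$ on $\mathbb R^k$, and a closed semialgebraic set $\mathcal M$ with $\dim\mathcal M\le m$, such that along a subsequence:*

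1. *on each compact subset of $\Omega$, the maps $\Psi_n$ are continuous for large $n$, and $\iota\circ G_n\circ\Psi_n\to\varphi$ uniformly;*
2. *$\operatorname{dist}(x,y_n(B_n))\to\operatorname{dist}(x,\mathcal M)$ locally uniformly in $x$.*

*Proof.* Enlarge $Z$ slightly to a finite union of closed cubes. The tuples $a=(r,\zeta,\Gamma,e,A,c)$ with $r>0$ and $y_a$ injective on $B_a$ form a definable set. Here $B_a,y_a,G_a,\Psi_a$ are defined as in the statement.

To each tuple attach three compact sets:

- $\mathcal Y_a=\iota(y_a(B_a))$, of dimension at most $m$;
- $\mathcal G_a$, the closure of $\{(\iota(x),\iota G_a\Psi_a(x)):x\in\mathbb R^k\}$, of dimension $k$;
- $\mathcal E_a$, the union of the unit sphere and the closure of the $\iota$-image of the set of $x$ with more than one minimizer.

Almost every $x$ has a unique nearest point in a given compact set, so $\dim\mathcal E_a<k$. The map $\Psi_a$ is continuous wherever the minimizer is unique.

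Along a subsequence of the given tuples, these sets have Hausdorff limits $\mathcal Y,\mathcal G,\mathcal E$. The limits are definable by (D3).

*Step 1: passage to a curve.* For each $\delta>0$ there is a tuple with $r<\delta$ whose three sets are within Hausdorff distance $\delta$ of these limits. Definable choice therefore gives a definable curve of tuples with the same three limits and with $r\to0$.

By monotonicity we may use $r$ as the parameter of this curve. By (D1), after the substitution $r=s^N$, all coordinates of $a(s)$ are convergent Laurent series in $s$ with finite principal parts. The bounded coordinates $\zeta_j(s)$ are analytic at $0$. Writing $s$ in place of $a(s)$, we obtain
$$y_s(t)=s^{-N'}\mathbf y(t,s),\qquad G_s(t)=s^{-N'}\mathbf G(t,s),\qquad B_s=\{t\in\Theta:|t|\le s^N\}, \tag{12}$$
where $\mathbf y$ and $\mathbf G$ are analytic at $(0,0)$.

The set $\{0\}\times\mathcal G$ lies in the frontier of $\{(s,v):s>0,\ v\in\mathcal G_s\}$, so $\dim\mathcal G\le k$. In the same way, $\dim\mathcal E<k$ and $\dim\mathcal Y\le m$.

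*Step 2: convergence.* Let $\mathcal E'$ be the closure of the set of points over which the fiber of $\mathcal G$ is infinite. Then $\dim\mathcal E'<k$. Put $\Omega=\{x:\iota(x)\notin\mathcal E\cup\mathcal E'\}$. Each compact subset of $\Omega$ eventually consists of points with a unique minimizer, both along the sequence and along the curve.

Let $x\in\Omega$, and write $\varphi_n=\iota\circ G_n\circ\Psi_n$. Suppose that the fiber of $\mathcal G$ over $\iota(x)$ contains two points $v\ne v'$. Then there are $x_n,x_n'\to x$ with $\varphi_n(x_n)\to v$ and $\varphi_n(x_n')\to v'$. For large $n$, the map $\varphi_n$ is continuous on the segment $[x_n,x_n']$. Hence the fiber contains a point at every distance from $v$ between $0$ and $|v-v'|$. This contradicts its finiteness.

The fiber is therefore a single point $\varphi(x)$, and $\varphi_n(x_n)\to\varphi(x)$ whenever $x_n\to x$. This gives uniform convergence on compact subsets of $\Omega$. It also gives $\iota G_s\Psi_s(x)\to\varphi(x)$ as $s\to0$.

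*Step 3: truncation.* For $x\in\Omega$ and $\delta>0$ put
$$\mu(x,\delta,s)=\min\big\{|x-y_s(t)|:\ t\in B_s,\ |\iota G_s(t)-\varphi(x)|\ge\delta\big\}-\min_{t\in B_s}|x-y_s(t)|,$$
with $\mu=1$ if the first set is empty. This function is definable. For small $s$ it is positive, because the minimizer is unique and lies outside the first, compact, set. By (D2), there is an integer $L\ge1$, independent of $x$ and $\delta$, such that $\mu>s^L$ for small $s$.

On $B_s$ we have $|t|\le s$. Replace $\mathbf y$ and $\mathbf G$ in (12) by Taylor polynomials of high degree. This gives maps $\tilde y_s,\tilde G_s$, semialgebraic in $(t,s)$, that differ from $y_s,G_s$ by $O(s^{L+1})$ uniformly on $B_s$.

Let $\tilde\Psi_s(x)$ be the lexicographically first minimizer of $|x-\tilde y_s(t)|$ over $B_s$. It minimizes $|x-y_s(t)|$ up to $O(s^{L+1})$. Hence $|\iota G_s\tilde\Psi_s(x)-\varphi(x)|<\delta$ for small $s$. Since $\delta$ is arbitrary,
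$$\varphi(x)=\lim_{s\to0}\iota\,\tilde G_s\tilde\Psi_s(x),\qquad x\in\Omega .$$
The limit on the right exists for every $x\in\mathbb R^k$, by monotonicity, and it is semialgebraic in $x$ by the Tarski–Seidenberg theorem. This proves assertion 1.

Finally, $\mathcal Y$ is also the Hausdorff limit of $\iota(\tilde y_s(B_s))$, so it is semialgebraic. Put $\mathcal M=\{v:\iota(v)\in\mathcal Y\}$. The points of $y_n(B_n)$ nearest to $x$ have norm at most $2|x|$, and distance functions are 1-Lipschitz. Assertion 2 follows. □

**5.3.** Call a random sequence $\widetilde\theta_n\in\Theta$ a *near-minimizer* if $d_n(\widetilde\theta_n,\theta_n)=O_p(1)$ and, for every $L$,
$$Q_n(t)\ge Q_n(\widetilde\theta_n)-o_p(1)\,d_n(t,\widetilde\theta_n)\quad\text{uniformly over }\{t:d_n(t,\theta_n)\le L\}. \tag{13}$$
This is the type of inequality that appears in Ekeland's principle [8].

**Lemma 4.** *Let $(A)$ hold and let $G_n$ be any normalization. Every subsequence has a further subsequence, with $U_n,\xi_n,\mathcal M$ as in Theorem 1 and a semialgebraic map $\varphi$, along which every near-minimizer satisfies*
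$$\iota\big(G_n(\widetilde\theta_n)\big)=\varphi(\xi_n)+o_p(1)$$
*and relation (5) with $\widetilde\theta_n$ in place of $\widehat\theta_n$. Under (3), the objects $U_n,\varphi,\mathcal M$ can be chosen without reference to the law of the errors.*

*Proof.* We pass to subsequences without comment. After a translation, we may assume that $\theta_n\to0$. By (2), there are $r_n\to0$ with $\inf_{|t|\ge r_n}d_n(t,\theta_n)\to\infty$. The set $B_n=\{t\in\Theta:|t|\le r_n\}$ contains $\theta_n$, and it contains $\widetilde\theta_n$ with probability tending to one.

Apply Lemma 2 to $B_n$ to obtain $U_n$ and $y_n$, with $k$ constant. Subtract a constant from $y_n$ so that $y_n(\theta_n)=0$.

*Step 1: the normal limit.* If (3) holds, we modify $U_n$ as follows. Let $\mathcal D\subset\mathbb R^k$ be the Hausdorff limit of the closures of $U_n^\top\operatorname{Sec}_n(B_n)$. Let the columns of $O$ be an orthonormal basis of the span of $\mathcal D$.

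For $v\in\mathcal D$, relation (10) shows that $U_nv$ is within $o(1)$ of a unit secant. By (3), the largest entry of $U_nO$ therefore tends to zero. Replace $U_n$ by $U_nO$ and $y_n$ by $O^\top y_n$.

The discarded components of the unit secants are uniformly $o(1)$ and lie in a subspace of dimension at most $K$. Hence (10) and (11) remain true with $o(1)$ in place of $Cr$.

In either case of $(A_3)$ we now have $\xi_n\Rightarrow\mathcal N(0,\Sigma)$ with nonsingular $\Sigma$, by normality or by Lindeberg's theorem.

*Step 2: comparison of criteria.* Put $H_n(t)=F_n(t)-F_n(\theta_n)$ and $q_n(t)=|\xi_n-y_n(t)|^2$. For $t,t'\in B_n$ write $\Delta=F_n(t)-F_n(t')$ and $\delta=y_n(t)-y_n(t')$. By (8), (10) and (11), uniformly in $t,t'$,
$$|\Delta-U_n\delta|=o(1)|\Delta|,\qquad\langle\Delta,\varepsilon_n\rangle-\langle\delta,\xi_n\rangle=o_p(1)|\Delta|.$$
In particular $|\delta|=(1+o(1))|\Delta|$, so $y_n$ is injective on $B_n$. We have
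$$Q_n(t)-Q_n(t')=\langle\Delta,\,H_n(t)+H_n(t')-2\varepsilon_n\rangle,$$
and the analogous identity holds for $q_n$. Therefore, uniformly on $B_n\times B_n$,
$$Q_n(t)-Q_n(t')=q_n(t)-q_n(t')+o_p(1)\,|\delta|\,\big(1+|H_n(t)|+|H_n(t')|\big). \tag{14}$$

*Step 3: an exact representation.* Apply Lemma 3. Fix a compact set $\Omega_0\subset\Omega$ and a number $\kappa>0$ such that the closed $\kappa$-neighborhood of $\Omega_0$ lies in $\Omega$.

For $x$ in this neighborhood, $|y_n(\Psi_n(x))|\le2|x|$, so $d_n(\Psi_n(x),\theta_n)$ is bounded. Put $\delta(x)=y_n(\Psi_n(x))-y_n(\widetilde\theta_n)$. By (13) and (14), with probability tending to one we have $\widetilde\theta_n\in B_n$ and
$$q_n(\Psi_n(x))-q_n(\widetilde\theta_n)\ge-\kappa|\delta(x)|$$
for all such $x$. The definition of $\Psi_n$ gives
$$|x-y_n(\Psi_n(x))|^2-|x-y_n(\widetilde\theta_n)|^2\le0 .$$
Subtracting the second inequality from the first, we obtain
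$$2\langle x-\xi_n,\delta(x)\rangle\ge-\kappa|\delta(x)|. \tag{15}$$

Suppose in addition that $\xi_n\in\Omega_0$, and that $\delta(x)\ne0$ throughout the ball $|x-\xi_n|\le\kappa$. Then $x\mapsto\xi_n-\kappa\delta(x)/|\delta(x)|$ is a continuous map of this ball into itself. By Brouwer's theorem it has a fixed point. At that point the left side of (15) equals $-2\kappa|\delta(x)|$, a contradiction.

Thus $\delta$ vanishes somewhere in the ball. Since $y_n$ is injective,
$$\widetilde\theta_n=\Psi_n(x)\quad\text{for some }x\text{ with }|x-\xi_n|\le\kappa. \tag{16}$$

By (16) and Lemma 3, the difference $|\iota(G_n(\widetilde\theta_n))-\varphi(\xi_n)|$ is at most $o(1)$ plus the largest oscillation of $\varphi$ on a $\kappa$-ball centered in $\Omega_0$. Also, $|\xi_n-y_n(\widetilde\theta_n)|$ differs from $\operatorname{dist}(\xi_n,\mathcal M)$ by at most $2\kappa+o(1)$.

The map $\varphi$ is continuous on $\Omega$. Since $\Omega$ is open and has full measure, we can choose $\Omega_0$ so that $\liminf\mathbf P(\xi_n\in\Omega_0)$ is arbitrarily close to one. Now let $\kappa\to0$, and use (14) with $t=\theta_n$, $t'=\widetilde\theta_n$. Both assertions follow. □

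*Proof of Theorem 1.* The inequality $Q_n(\widehat\theta_n)\le Q_n(\theta_n)$ gives
$$d_n(\widehat\theta_n,\theta_n)\le2\sup\{|\langle u,\varepsilon_n\rangle|:u\in\operatorname{Sec}_n(\Theta)\}.$$
The right side is $O_p(1)$ by Lemma 2 and (8). So $\widehat\theta_n$ is a near-minimizer, and Lemma 4 applies.

Since $G_n(\widehat\theta_n)=O_p(1)$, we have $|\varphi|<1$ almost everywhere. Put $\psi=\iota^{-1}\circ\varphi$ where $|\varphi|<1$, and $\psi=0$ elsewhere. Then (4) holds for $\widehat\theta_n$ and for every other near-minimizer. The limit law is that of $\psi(\Sigma^{1/2}\xi)$ with $\xi$ standard normal. □

*Proof of the corollaries.* A semialgebraic function is analytic on each of finitely many connected open sets whose union has full measure. On each of them it is either constant or has a nonzero gradient almost everywhere. This gives Corollary 1.

In Corollary 2, the objects $\varphi$, $\mathcal M$ and $\Sigma=I$ are the same for both laws of the errors. Hence every subsequence has a further subsequence along which the two joint laws have the same limit. □

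**5.4.** *Proof of Theorem 2.* Let the given law be that of $\psi(\xi)$, where $\xi\in\mathbb R^k$. Changing $\psi$ at one point, we may assume that $\psi(0)=0$.

Every semialgebraic set is a projection of the zero set of a polynomial. To see this, replace an inequality $q>0$ by the equation $v^2q=1$, an intersection by a sum of squares, and a union by a product. So there is a polynomial $P(w,x,v)$ such that $w=\psi(x)$ if and only if $P(w,x,v)=0$ for some $v$. After translating $v$, we have $P(0)=0$.

Add one more variable $v_0$, write $u=(w,x,v,v_0)\in\mathbb R^m$, and put
$$P_R(u)=P(w,x,v)^2+(|u|^2-2Rv_0)^2 .$$
This polynomial is nonnegative, vanishes at $0$, and tends to infinity with $|u|$. Let $D_R$ be the projection of its zero set onto the variable $x$. The sets $D_R$ increase to $\mathbb R^k$ as $R\to\infty$.

With $\lambda=\ln n$ and $u=\lambda t$, consider the polynomial map
$$\Phi_n(t)=\big(x,\ \lambda P_R(u),\ \lambda^{-1/2}u\big)\in\mathbb R^J,\qquad J=k+1+m .$$
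Let $f(t,z)=\sum z_\alpha t^\alpha$ be the general polynomial of degree $\deg P_R$, with $|z_\alpha|\le1$. Put $N=\lfloor n/J\rfloor$. Observe each coordinate of $\Phi_n/\sqrt N$ exactly $N$ times, and take $z=0$ for the remaining observations.

For $R\le\ln n$ and large $n$, these design points lie in $Z$. Replication gives (3), and the bound $d_n(t,t')\ge\lambda^{1/2}|t-t'|$ gives $(A_2)$. Up to a term not involving $t$, the criterion $Q_n$ has the form
$$|\xi-x|^2+(\xi_0-\lambda P_R(u))^2+|\xi'-\lambda^{-1/2}u|^2, \tag{17}$$
where $(\xi,\xi_0,\xi')$ is standard normal. As only laws matter, we use the same normal vector for all $n$ and $R$.

Fix $R$ and suppose that $\xi\in D_R$. Let $\hat u_n$ minimize (17). Comparison with $u=0$ shows that $P_R(\hat u_n)\to0$. So $\hat u_n$ is bounded, and its limit points are zeros of $P_R$.

Take a zero $u^0$ of $P_R$ with $x$-component $\xi$. The polynomial $P_R$ does not vanish identically near $u^0$. By the intermediate value theorem, there are $u_n\to u^0$ with $\lambda P_R(u_n)=\max(\xi_0,0)$.

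At $u_n$, the first term of (17) tends to zero, and the second takes its least possible value. The third term tends to $|\xi'|^2$ both at $u_n$ and at $\hat u_n$. Hence $\hat x_n\to\xi$. Every limit point of $\hat u_n$ satisfies $w=\psi(x)$, so $\hat w_n\to\psi(\xi)$.

Since $\mathbf P(\xi\in D_R)\to1$ as $R\to\infty$, we can let $R=R_n\to\infty$ so slowly that $\hat w_n\to\psi(\xi)$ in probability. □

**5.5.** *Proof of Theorem 3.* By (10), the set $\operatorname{Sec}_n(B_n^*)$ lies within $Cr_n$ of a subspace of dimension at most $K$. So any $K+1$ of its vectors span a parallelepiped of volume $O(r_n)$. On the other hand, $K+1$ vectors chosen as in §3.2 would span a volume of at least $|\ln r_n|^{-K}$. This proves the first assertion.

On the event $|\theta_n^*-\theta_n|\le r_n$, the set $B_n^*$ is one of a bounded number of nonrandom sets. Each of them contains all $t\in\Theta$ with $|t-\theta_n|\le r_n$. It suffices to treat each such set separately.

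Put $R=I-W_nW_n^\top$. By (10), a unit secant of $B_n^*$ has the form $u=v+\rho$, where $v$ lies in a subspace of dimension at most $K$ and the set of all $\rho$ has $\nu\le Cr_n$. By construction $|Ru|\le1/|\ln r_n|$. Hence $|Rv|=o(1)$ uniformly, and so $\nu(R\operatorname{Sec}_n(B_n^*))\to0$.

Comparing $\theta_n^{**}$ with $\theta_n$ in (7), we get
$$(1-o(1))\,d_n(\theta_n^{**},\theta_n)\le|W_n^\top H_n(\theta_n^{**})|\le2|W_n^\top\varepsilon_n|=O_p(1).$$
If $d_n(t,\theta_n)\le L$, then $t\in B_n^*$ for large $n$, by (6). With $\Delta=F_n(t)-F_n(\theta_n^{**})$, relations (7) and (8) give
$$Q_n(t)-Q_n(\theta_n^{**})\ge\langle R\Delta,\ H_n(t)+H_n(\theta_n^{**})-2\varepsilon_n\rangle\ge-o_p(1)|\Delta| .$$

Thus $\theta_n^{**}$ is a near-minimizer. Along the subsequences of Lemma 4, it satisfies (4) and (5) with the same $\xi_n,\psi,\mathcal M$ as $\widehat\theta_n$. For (5) alone, take $G_n=0$. The required convergences therefore hold along the whole sequence. □

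*Proof of Theorem 4.* Put $w_i=\mathbf E\rho_i''$. Consider model (1) with $b_{ni}=\sqrt{w_i}$ and $\varepsilon_{ni}=-\rho_i'/\sqrt{w_i}$. The $w_i$ lie between two positive constants, so this model satisfies $(A)$. We show that $\widetilde\theta_n$ is a near-minimizer for its criterion $Q_n$.

Choose $r_n\to0$ satisfying (6) with $\widetilde\theta_n$ in place of $\theta_n^*$. For $t,t'$ within $r_n$ of $\theta_n$, put
$$a_i=f(t,z_{ni})-f(\theta_n,z_{ni}),\qquad a_i'=f(t',z_{ni})-f(\theta_n,z_{ni}).$$
These numbers are uniformly $O(r_n)$. Write $\Lambda_i=\sup_\eta|\rho_{ni}'''(\eta,X_{ni})|$. Taylor's formula gives
$$L_n(t)-L_n(t')=\tfrac12\big(Q_n(t)-Q_n(t')\big)+\tfrac12\sum_i(\rho_i''-w_i)(a_i^2-a_i'^2)+O\Big(\sum_i\Lambda_i|a_i-a_i'|(a_i^2+a_i'^2)\Big).$$

The quantity $a_i^2-a_i'^2$ is an analytic function of $(t,t',\theta_n,z_{ni})$. By Lemma 1 on $\Theta^3\times Z$ and (8), the first sum is uniformly
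$$O_p(1)\Big(\sum_i(a_i^2-a_i'^2)^2\Big)^{1/2}=O_p(r_n)\,|a-a'|.$$

Let $e_i$ be the supremum of the absolute value of the $i$-th coordinate of the unweighted unit secants. By Lemma 2 and (8), $\sum e_i^2\le C$, so $\sum\Lambda_ie_i^2=O_p(1)$. The last sum is therefore $O_p(r_n)|a-a'|(|a|+|a'|)$. Altogether,
$$2\big(L_n(t)-L_n(t')\big)=Q_n(t)-Q_n(t')+o_p(1)\,d_n(t,t')\big(1+d_n(t,\theta_n)+d_n(t',\theta_n)\big).$$

Take $t=\widetilde\theta_n$ and $t'=\theta_n$, and write $d=d_n(\widetilde\theta_n,\theta_n)$. We obtain $0\ge d^2-O_p(1)d-o_p(1)d(1+d)$, so $d=O_p(1)$. Taking $t'=\widetilde\theta_n$ now gives (13). Along a subsequence on which $G_n(\widetilde\theta_n)$ converges in law, the proof is completed as for Theorem 1. □

*Proof of the last assertion of Remark 1.* Write $h(\tau,z)=f(t,z)-f(t',z)$, where $\tau=(t,t')$. If (3) fails, then along a subsequence there are $\tau_n\to\tau_0$, $z_n\to z_0$ and $c>0$ with
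$$h(\tau_n,z_n)^2\ge c\sum_ih(\tau_n,z_{ni})^2>0 .$$
Use (9) with the roles of the two arguments exchanged. Along a further subsequence, the functions $h(\tau_n,\cdot)/|a(\tau_n)|$ converge uniformly near $z_0$ to a nonzero analytic function. After division by $|a(\tau_n)|^2$, the left side of the inequality is bounded. The right side grows at least linearly in $n$, because the limiting design law has support $Z$. This is a contradiction. □
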